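# The Exact Value of Heterogeneous Exploration on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents that face the same bandit problem, use upper confidence bound rules with agent-specific exploration biases, and pass each reward to their neighbors with probability $p$. We determine how far such biases can reduce group regret. For Gaussian rewards, any graph, and all but finitely many $p$, the best coefficient of $\log T$ over regular nonnegative biases is given by a *stable domination number*. This is the cost of the cheapest fractional cover of the network whose support induces a subgraph with least eigenvalue above $-1/p$. An explicit rule approaches this value, and sampling noise almost surely prevents every cheaper division of exploration. On a multi-star with $K$ agents and a fixed number of centers, our rule makes the coefficient independent of $K$, while every constant bias leaves it of order at least $K$. Deleting one edge between centers can return the optimum to order $K$. On the resulting graph, making communication more reliable raises the optimum by a factor of order $K$.

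**Index Terms:** Bandit algorithms, distributed learning, heterogeneous strategies, stability

## I. Introduction

When members of a group observe one another, exploration by one member benefits the others. The group would like well-connected members to explore. These members receive the most information, however, and so have the least reason to seek more. A natural remedy is to make them more optimistic than the rest. We ask exactly how much this remedy can achieve.

The multi-armed bandit is the standard model for this question. The paper [2] shows that a consistent learner incurs at least logarithmic regret, and [3] gives an Upper Confidence Bound (UCB) rule that achieves this order uniformly in time.

The paper [4] studies UCB agents that see their neighbors' rewards, and shows that on a large star the peripheral agents gain little from the center. The paper [5] allows link failures. Its bound on the coefficient of $\log T$ is linear in the number $K$ of agents for each fixed $p<1$. Leader-follower and free-riding rules [4], [6], [7] can do much better, but an agent that only follows is no longer guaranteed to learn if its leader chooses badly. A nonnegative exploration bias preserves that guarantee for every agent.

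Our starting point is the paper of Madhushani and Leonard [1], which introduces such biases for the $m$ centers of a multi-star. When $p(K-m)/m>1$, its regret bounds for the heterogeneous and homogeneous rules have the same leading factor $K-m$ and differ only in the constant term. This leaves open whether heterogeneity can change the dependence on $K$, which biases are best, and what happens on other graphs.

We answer these questions. Let $A$ be the adjacency matrix, and measure group regret in units of the regret of one isolated agent. Theorem 1 shows that the best value is
$$
\min\Big\{\textstyle\sum_k x_k:\ x\ge0,\ \ (I+pA)x\ge\mathbf 1,\ \ \lambda_{\min}(A_{\operatorname{supp}x})>-1/p\Big\}.
$$
Without the spectral constraint, this program gives the information-theoretic limit for individually consistent agents. The constraint is the exact cost of coordinating through biases alone. It costs nothing on a large multi-star because the centers form a clique.

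Several ideas come from earlier work. Covering programs are used to allocate exploration in [8]. The equilibria below are those of the network public goods game of [9], [10]. The potential function and the least-eigenvalue criterion for stability of *best-response dynamics* are due to [10]. Our convergence proof follows a standard pattern from stochastic approximation [11]. Results on avoiding unstable points, such as [12], assume smooth dynamics and do not apply to UCB. We instead construct a homogeneous test function, a device used for reflected diffusions in [13].

Section II gives the model and Section III the sampling rules. Section IV proves the main theorem, Section V evaluates it on multi-stars and related graphs, and Section VI concludes.

## II. Problem Formulation

There are $K$ agents on an undirected graph $G$, and $N\ge2$ options. Option $i$ has Gaussian rewards with unknown mean $\mu_i$ and known variance $\sigma_i^2>0$. The optimal option $i^*$ is unique. For $i\ne i^*$ put $\Delta_i=\mu_{i^*}-\mu_i$ and $c_i=2\sigma_i^2/\Delta_i^2$.

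Each choice of agent $j$, with its reward, is observed by a random *audience* consisting of $j$ and some of its neighbors. The law of the audience depends only on $j$. It contains each neighbor with probability $p\in(0,1)$, and it equals $\{j\}$ with positive probability. This covers both probabilistic broadcasts and independent link failures. Formally, the successive choices of $i$ by $j$ read an i.i.d. sequence of (reward, audience) pairs. All rewards and audiences are independent.

Let $n_i^k(t)$ and $N_i^k(t)$ count agent $k$'s choices and observations of option $i$ through time $t$. Let $\widehat\mu_i^k(t)$ be the mean of those observations, and let $n_i(t)=(n_i^k(t))_k$. Whether a reward is observed does not depend on its value, so an agent's successive observations of an option are i.i.d. We write $|\cdot|$ for the $\ell_1$ norm and $\|\cdot\|$ for the Euclidean norm.

Fix $\xi\ge0$ and let $s(t)=(\xi+1)\log t$. The group regret is $R(T)=\sum_{i\ne i^*}\Delta_i|n_i(T)|$. Define the *allocation* $y_i$ and the *regret factor* $\rho$ by
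$$
y_i(t)=\frac{n_i(t)}{c_is(t)},\qquad
\rho=\limsup_{T\to\infty}\frac{\mathbb E R(T)}{s(T)\sum_{i\neq i^*}c_i\Delta_i}. \tag{1}
$$
An isolated UCB agent without bias has $\rho=1$.

Let $M=I+pA$, and let $M_S$ be its principal submatrix on a set $S$ of agents. Call $S$ *stable* if $M_S$ is positive definite, that is, if $\lambda_{\min}(A_S)>-1/p$. A *cover* is a vector $x\ge0$ with $Mx\ge\mathbf 1$. A cover is stable if its support is. Define
$$
\gamma_p(G)=\min_{x\text{ a cover}}|x|,\qquad \psi_p(G)=\min_{x\text{ a stable cover}}|x|.
$$
We call $\psi_p$ the *stable domination number*. It is finite, since weight $1/p$ on a maximal independent set is a stable cover.

Call $p$ *nonresonant* if every $M_S$ is invertible. Each graph has finitely many resonant values. Adjacency eigenvalues are algebraic integers, so a rational $p$ with $1/p\notin\mathbb Z$ is nonresonant on every graph.

## III. Algorithm

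We use the sampling rule of [1], allowing arbitrary nonnegative biases that may vary with time.

**Definition 1 (Heterogeneous Sampling Rules).** Each agent first chooses every option once. At time $t+1>N$, agent $k$ chooses an option maximizing
$$
Q_i^k(t)=\widehat\mu_i^k(t)+\sigma_i\sqrt{\frac{2f_k(t)}{N_i^k(t)}},\qquad f_k(t)=(1+\alpha_k(t))s(t),
$$
with ties broken in a fixed order. The biases $\alpha_k(t)\ge0$ are deterministic. The rule is *regular* if there are constants $\theta_k$ such that each $f_k-\theta_ks$ has total variation $o(\log T)$ on $[N,T]$. It is *homogeneous* if $\alpha\equiv0$.

Necessarily $\theta_k\ge1$. Regular rules include all constant biases. They also allow any finite transient and any monotone correction of order $o(\log t)$.

Agent $k$ keeps choosing option $i$ until it has about $c_if_k(t)$ observations. To obtain an allocation $x$, it is therefore natural to set $\theta_k=(Mx)_k$ for the intended explorers. This is not enough. If the other agents explore first, they can supply the intended explorers with so much data that the latter never start. We prevent this with a head start of lower order.

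**Definition 2 (Head-Start Rule).** Given a stable cover $x$ and a positive integer $B$, set
$$
\alpha_k(t)=\begin{cases}(Mx)_k\big(1+B\,s(t)^{-1/10}\big)-1,&x_k>0,\\ 0,&x_k=0.\end{cases}
$$

This rule is regular and uses neither the horizon nor the gaps.

## IV. Performance Analysis

We first reduce the sampling rule to threshold conditions and show that the allocation converges. We then exclude unstable limits. Finally, we show that every stable cover can be selected.

Let $\mathcal G(C_0)$ be the event that, for all $k$, $i$ and $t\ge N$,
$$
|\widehat\mu_i^k(t)-\mu_i|\le C_0N_i^k(t)^{-1/3},\qquad
|N_i^k(t)-(Mn_i(t))_k|\le C_0|n_i(t)|^{2/3}.
$$
Apply the Gaussian tail bound to each observation sequence and Hoeffding's inequality to each sequence of deliveries, and sum over sample sizes. This gives $\mathbb P(\mathcal G(C_0))\to1$ as $C_0\to\infty$, uniformly over sampling rules.

**Lemma 1.** *There are $C$ and $t_1$, depending on $C_0$ and the instance but not on the biases, such that on $\mathcal G(C_0)$ the following hold for $t\ge t_1$, $i\ne i^*$ and $f=f_k(t)$.*

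*(a) If $k$ chooses $i$ at time $t+1$, then $N_i^k(t)\le c_if+Cf^{2/3}$.*

*(b) If $k$ chooses $i^*$ at time $t+1$ and $N_{i^*}^k(t)\ge f^2$, then $N_i^k(t)\ge c_if-Cf^{2/3}$.*

*Moreover, if agent $k$ uses a regular rule, then $\sup_{T\ge N} n_i^k(T)/\log T$ is integrable, however the other agents choose their options.*

*Proof.* The quantity $\sigma_{i^*}\sqrt{2f/n}-C_0n^{-1/3}$ is negative only when $n$ exceeds a constant times $f^3$. Hence $Q_{i^*}^k\ge\mu_{i^*}-O(1/f)$. Writing $n=N_i^k(t)$, a choice of $i$ implies
$$
(\Delta_i-O(1/f))\sqrt n\le\sigma_i\sqrt{2f}+C_0n^{1/6}.
$$
Since $f\ge\log t$ is large, $n=O(f)$, and then $\sqrt n\le\sqrt{c_if}+O(f^{1/6})$. This gives (a).

In (b) we have $Q_i^k\le Q_{i^*}^k\le\mu_{i^*}+O(f^{-1/2})$. If $n\le c_if$, this yields $\sqrt{c_if}\le\sqrt n+O(f^{1/6})$, as required.

For the last claim let $\delta=\Delta_i/3$. A choice of $i$ requires one of
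$$
Q_{i^*}^k(t)<\mu_{i^*}-\delta,\qquad \widehat\mu_i^k(t)>\mu_i+\delta,\qquad N_i^k(t)\le2\sigma_i^2f_k(t)/\delta^2 .
$$
The first event has probability at most
$$
\sum_{n\ge1}e^{-(\delta\sqrt n/\sigma_{i^*}+\sqrt{2\log t})^2/2}
=O\big(t^{-1}e^{-\delta\sqrt{2\log t}/\sigma_{i^*}}\big),
$$
which is summable. Distinct choices of $i$ occur at distinct values of $N_i^k$. The second event therefore accounts for at most $\sum_ne^{-n\delta^2/2\sigma_i^2}$ choices in expectation. The third accounts deterministically for $O(\log T)$ choices. ∎

Now fix a regular rule and an option $i\ne i^*$. Drop the index $i$ from $n_i$, $y_i$, $c_i$ and $\Delta_i$, and put $u=c\,s(t)$, so that $y=n/u$.

Almost surely some $\mathcal G(C_0)$ holds, and there are $O(\log t)$ suboptimal choices by time $t$. In particular, for large $t$ each agent chooses $i^*$ somewhere in $[t/2,t]$. By Lemma 1, almost surely, for every $k$,
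$$
Q_{i^*}^k(t)=\mu_{i^*}+O(t^{-1/3}), \tag{2}
$$
$$
(Mn(t))_k\ge\theta_ku-o(u), \tag{3}
$$
$$
(Mn(t))_k\le\theta_ku+o(u)\quad\text{when $k$ chooses $i$ at time }t+1. \tag{4}
$$
Thus $\limsup y_k\le\theta_k$. Also, (3) and Fatou's lemma give $\rho\ge\gamma_p$.

Call $x$ an *equilibrium* if
$$
x\ge0,\qquad Mx\ge\theta,\qquad x\cdot(Mx-\theta)=0 .
$$
For nonresonant $p$, each support carries at most one equilibrium, so there are finitely many.

**Lemma 2.** *If there are finitely many equilibria, then $y(t)$ converges almost surely to one of them.*

*Proof.* Let $\phi(y)=\theta\cdot y-\frac12y^\top My$ and $D(y)=y\cdot(My-\theta)$. Write $\partial$ for the increment from $t$ to $t+1$. Then
$$
\partial\big(u^2\phi(y)\big)=(u\theta-Mn)\cdot\partial n-\tfrac12\partial n^\top M\,\partial n+\theta\cdot n(t+1)\,\partial u .
$$
By (3) and (4), the first two terms are $o(u)|\partial n|$. Regard $n$ as a step function of $u$ and sum, using $|n|=O(u)$. We obtain
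$$
\beta(u):=u^{-2}\int_0^u\theta\cdot n(v)\,dv=\phi(y)+o(1).
$$
Consequently, for almost every $u$,
$$
\frac{d\beta}{d\log u}=\theta\cdot y-2\beta=D(y)+o(1). \tag{5}
$$

By (3), $D\ge0$ at every limit point of $y$, with equality only at equilibria. Take a compact interval containing no value of $\phi$ at an equilibrium. By compactness, (5) is positive whenever $u$ is large and $\beta$ lies in this interval. So $\beta$ eventually cannot cross the interval downward. Since $\beta$ is bounded and only finitely many values are excluded, $\beta$ converges.

For $u<u'\le2u$, apply (3) at $u$ and (4) at agent $k$'s last choice of $i$ in $(u,u']$, if there is one. Since $M$ is nonnegative with unit diagonal,
$$
0\le n_k(u')-n_k(u)\le\theta_k(u'-u)+o(u).
$$
If a limit point of $y$ had $D>0$, then (5) would stay above a positive constant on arbitrarily late intervals of fixed length in $\log u$. This contradicts the convergence of $\beta$. All limit points are therefore equilibria. There are finitely many and $\partial y\to0$, so $y$ converges. ∎

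The next lemma supplies the test function that excludes unstable limits. Its argument $z$ will be the explorers' surplus of information. A sample by agent $j$ moves $z$ by $M_Se_j$ on average, where $e_j$ is the $j$th unit vector. The passage of time moves $z$ in direction $-\theta_S$. The function increases under each move in the region where the sampling rule makes that move.

**Lemma 3.** *Let $x$ be an equilibrium with support $S$, where $M_S$ is invertible but not positive definite. There are $\delta>0$ and a Lipschitz function $F:\mathbb R^S\to\mathbb R$, positively homogeneous of degree one and smooth away from $0$, such that for $z\ne0$*
$$
\nabla F(z)\cdot M_Se_j\ge2\delta\ \text{ if }z_j\le0,\qquad
-\nabla F(z)\cdot\theta_S\ge2\delta\ \text{ if }z\ge0. \tag{6}
$$
*Moreover, $F(w)>0$ for some $w$ with all entries positive.*

*Proof.* Restrict all vectors and matrices to $S$, so that $\theta=Mx$ and $x>0$. Let $V(z)=-z^\top M^{-1}z$.

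We first find $z^*\ge0$ with $V(z^*)>0$. Since $y^\top My\ge\|y\|^2$ for $y\ge0$, the function $\phi$ has a maximizer $v$ on the nonnegative orthant. The optimality conditions give $z^*:=Mv-\theta\ge0$ and $v\cdot z^*=0$. Because $M$ has a negative eigenvalue, the interior point $x$ is not a maximizer. Hence $z^*=M(v-x)\ne0$, and
$$
V(z^*)=-z^*\cdot(v-x)=z^*\cdot x>0 .
$$

For $0<\varepsilon\le1$ let $P=V^2+\varepsilon^2\|z\|^4$ and $F_0=VP^{-1/4}$, with $F_0(0)=0$. On the unit sphere,
$$
\nabla F_0=-2\chi(z)M^{-1}z-\varepsilon^2VP^{-5/4}z,\qquad \chi=P^{-1/4}\Big(1-\frac{V^2}{2P}\Big).
$$
Here $\chi\ge\chi_0:=\frac12(1+\|M^{-1}\|^2)^{-1/4}$. The second term of the gradient has norm at most $\varepsilon^2P^{-3/4}\le\sqrt\varepsilon$. Define
$$
F(z)=F_0(z)+2\sqrt\varepsilon\,\|M\|\,\mathbf 1^\top M^{-1}z .
$$
For unit $z$ it follows that
$$
\nabla F\cdot Me_j\ge-2\chi z_j+\sqrt\varepsilon\|M\|,\qquad
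-\nabla F\cdot\theta\ge2\chi\,z\cdot x-O(\sqrt\varepsilon).
$$
If $z\ge0$, then $\chi\,z\cdot x\ge\chi_0\min_kx_k$. So (6) holds on the sphere for small $\varepsilon$ and some $\delta>0$, and it extends by homogeneity.

Finally, $F(z^*)\to\sqrt{V(z^*)}>0$ as $\varepsilon\to0$. Fix $\varepsilon$ small and take $w>0$ near $z^*$. ∎

We use the martingale strong law [14, Ch. 12]: a square-integrable martingale $X$ converges almost surely on $\{\langle X\rangle_\infty<\infty\}$, and is $o(\langle X\rangle)$ on the complement.

**Lemma 4.** *For $x$ as in Lemma 3, the event $E=\{y(t)\to x\}$ has probability zero.*

*Proof.* Asymptotic statements below hold almost surely on $E$. We derive a contradiction there.

*Step 1: the surplus process.* For $k\in S$ let $W_k=N_i^k(\widehat\mu_i^k-\mu_i)$ and
$$
L_k=\frac{N_i^k(\mu_{i^*}-\widehat\mu_i^k)^2}{\Delta^2}=N_i^k-\frac{2W_k}{\Delta}+\frac{W_k^2}{\Delta^2N_i^k},\qquad z_k=L_k-cf_k .
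$$
Since $(Mx)_k=\theta_k$ on $S$, we have $z=o(u)$. For large $t$,
$$
Q_i^k-\mu_{i^*}=\frac{-\Delta z_k}{\sqrt{N_i^k}\,\big(\sqrt{L_k}+\sqrt{cf_k}\big)},
$$
and the denominator is $O(\log t)$. Comparing with (2), for large $t$ the choice at time $t+1$ satisfies
$$
k\text{ chooses }i\ \Rightarrow\ z_k(t)\le1,\qquad k\text{ chooses }i^*\ \Rightarrow\ z_k(t)\ge-1. \tag{7}
$$

Call the step from $t$ to $t+1$ *active* if an agent of $S$ chooses $i$, and *quiet* if all agents choose $i^*$. Its type is determined by the history $\mathcal F_t$. Give it weight $\omega_t=1$ if active, $\omega_t=\partial u$ if quiet, and $\omega_t=0$ otherwise. There are $O(\log t)$ nonquiet steps by time $t$, and $\partial u=O(1/t)$. The sum of $\partial u$ over all nonquiet steps is therefore finite, and the quiet steps up to $T$ have total weight $u(T)-O(1)$.

When $j$ chooses $i$, let $\zeta_j$ be its reward minus $\mu_i$, and let $O_j$ be its audience. Put
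$$
J_t=\sum_{j\in S\text{ choosing }i}\Big(1-\frac{2\zeta_j}{\Delta}\Big)\mathbf 1_{O_j\cap S}\;-\;\theta_S\,\partial u\,\mathbb I_{\{\text{quiet}\}} .
$$
We claim that
$$
\partial z=J_t+r_t,\qquad \sum_{t\le T}\|r_t\|=o(u(T)). \tag{8}
$$
The remainder has four sources.

- The omitted terms $\theta_S\,\partial u$ have a finite sum.
- The corrections $f_k-\theta_ks$ have variation $o(u)$ by regularity.
- Agents outside $S$ take $o(u)$ samples of $i$. By the law of large numbers, these contribute $o(u)$ in absolute value.
- New observations with total noise $\zeta$ change $W_k^2/N_i^k$ by $o(1)(1+\zeta^2)$, because $W_k/N_i^k\to0$ and $N_i^k\to\infty$. By the law of large numbers, these changes also sum to $o(u)$.

*Step 2: two occupation estimates.* For a Lipschitz function $\Psi$ define
$$
\mathcal D_t\Psi=\mathbb E[\Psi(z(t)+J_t)\mid\mathcal F_t]-\Psi(z(t)).
$$
Then $|\mathcal D_t\Psi|=O(\omega_t)$. The conditional variance of $\Psi(z(t)+J_t)$ is bounded, and vanishes outside the $O(u)$ active steps. The martingale strong law, (8) and $\Psi(z)=o(u)$ give
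$$
\sum_{t\le T}\mathcal D_t\Psi=o(u(T)). \tag{9}
$$

Take $F$ from Lemma 3. Its gradient is bounded, depends only on direction, and is uniformly continuous on the sphere. On active steps $J_t$ has one of finitely many integrable laws, and on quiet steps $J_t=-\theta_S\omega_t$. Hence, uniformly as $\|z\|\to\infty$,
$$
\mathcal D_tF=\nabla F(z)\cdot\mathbb E[J_t\mid\mathcal F_t]+o(1)\,\omega_t .
$$
On an active step, $\mathbb E[J_t\mid\mathcal F_t]$ is the sum of $M_Se_j$ over the agents $j\in S$ choosing $i$. By (6), (7) and uniform continuity, there is a deterministic $H$ such that, for large $t$,
$$
\|z(t)\|\ge H\ \Rightarrow\ \mathcal D_tF\ge\delta\omega_t .
$$
Applying (9) to $F$ now gives, for some $\kappa>0$ and all large $T$,
$$
\sum_{t\le T}\omega_t\,\mathbb I_{\{\|z(t)\|<H\}}\ge\kappa\,u(T). \tag{10}
$$

Next let $\ell=\max_{\|z\|\le H}F(z)$ and $\Psi=[F-\ell]^+$. If $F(z(t))\le\ell$, then $\mathcal D_t\Psi\ge0$. Otherwise $\mathcal D_t\Psi\ge\mathcal D_tF\ge\delta\omega_t$ for large $t$. Thus (9) also gives
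$$
\sum_{t\le T}\omega_t\,\mathbb I_{\{F(z(t))>\ell\}}=o(u(T)). \tag{11}
$$

*Step 3: noise makes (10) and (11) incompatible.* Scale up the vector $w$ of Lemma 3 until the box
$$
\mathcal B=\{z:\ |z_k-w_k|\le\theta_k+2\text{ for all }k\in S\}
$$
lies in $\{F>\ell\}\cap\{z:\min_kz_k>1\}$. Put $a=H+2$.

Start a *trial* at any time $t$ at which $\|z(t)\|<H$ and no trial is running. Call the first choice of $i$ by $k\in S$ in the trial *lucky* if its audience is $\{k\}$ and
$$
\big|\,1-2\zeta_k/\Delta-(w_k+a\theta_k-z_k(t))\,\big|\le1 .
$$
Let $\tau$ be the total weight of the quiet steps since the trial began. End the trial as soon as one of the following occurs:

- a first choice is unlucky, in which case the trial is *spoiled*;
- an agent of $S$ chooses $i$ a second time;
- $\tau\ge a+1$.

Each trial has bounded weight, and every step counted in (10) belongs to a trial. So at least a constant times $u(T)$ trials are completed by time $T$.

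At the start of a trial, the agents' next unused (reward, audience) pairs are independent of the past, and the targets $w_k+a\theta_k-z_k(t)$ are bounded. The trial is therefore unspoiled with conditional probability at least some fixed $\eta>0$. By the martingale strong law, at least a constant times $u(T)$ trials are unspoiled. By (8), all but $o(u(T))$ of them have $\sum\|r_t\|<1$.

Consider a late unspoiled trial with this property. After agent $k$'s first choice of $i$,
$$
|z_k-w_k-(a-\tau)\theta_k|\le2 . \tag{12}
$$
This keeps $z_k>1$ while $\tau<a+1$, so by (7) there is no second choice. The trial thus runs until $\tau\ge a+1$.

If $\tau\ge a$ and $k$ has not yet chosen $i$, then $z_k<H-a+1=-1$, so by (7) the step is not quiet. Therefore (12) holds for all $k\in S$ at every quiet step with $a\le\tau<a+1$, and $z\in\mathcal B$ at those steps. Since $\partial u\to0$, they have total weight at least $1/2$. Summing over trials contradicts (11). ∎

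It remains to analyze the head start.

**Lemma 5.** *Under the rule of Definition 2, the probability that $y_i(t)\to x$ for all $i\ne i^*$ tends to one as $B\to\infty$.*

*Proof.* It suffices to prove convergence on $\mathcal G(C_0)$, for fixed $C_0$ and all large $B$. Implied constants below do not depend on $B$ or $t$.

Let $S=\operatorname{supp}x$ and $g=s+Bs^{9/10}$. Then $f_k=(Mx)_kg$ on $S$ and $f_k=s$ elsewhere. By Lemma 1(a), agent $k$ makes $O(f_k(t))$ suboptimal choices by time $t$.

Put $t_0=B^3$. For $t\ge t_0$ we have $g(t)-g(t/2)=O(B)$, and $g(t)^2/t$ is uniformly small when $B$ is large. Lemma 1(b) therefore applies to each agent at some time in $[t/2,t]$. Fix $i\ne i^*$. For $k\in S$ and $t\ge t_0$ we obtain
$$
(Mn(t))_k-c\,g(t)(Mx)_k\ge-O\big(g(t)^{2/3}+B\big). \tag{13}
$$
By Lemma 1(a), the left side is at most $O(g(t)^{2/3})$ when $k$ chooses $i$ at time $t+1$.

Let $t_2>t_0$ be the first time with $s(t_2)\ge B$. We show by induction that no agent outside $S$ chooses $i$ after $t_2$. Suppose this holds through time $t\ge t_2$, and write $\bar g=g(t)\ge B^{19/10}$. Agents outside $S$ have then chosen $i$ only $O(B)$ times.

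Let $v=n_S-c\,g\,x_S$. Throughout $[t_0,t]$, every entry of $M_Sv$ is at least $-O(\bar g^{2/3})$. Entry $k$ is at most $O(\bar g^{2/3})$ whenever $k$ chooses $i$. Since $\partial g\ge0$ and $\partial v$ is bounded,
$$
\begin{aligned}
\partial(v^\top M_Sv)&=2(M_Sv)\cdot(\partial n_S-c\,x_S\,\partial g)+\partial v^\top M_S\,\partial v\\
&\le O(\bar g^{2/3})\,(|\partial n_S|+\partial g).
\end{aligned}
$$
Also $\|v(t_0)\|=O(B\log B)=O(\bar g^{2/3})$. Summation gives $v(t)^\top M_Sv(t)=O(\bar g^{5/3})$. Because $M_S$ is positive definite,
$$
\|v(t)\|=O(\bar g^{5/6}). \tag{14}
$$

For $k\notin S$, use $(Mx)_k\ge1$ and $\bar g^{5/6}\le2B^{5/6}s^{9/10}$ to get
$$
N_i^k(t)\ge c\bar g-O(\bar g^{5/6})\ge cs+\big(cB-O(B^{5/6})\big)s^{9/10}.
$$
For large $B$ this exceeds the threshold in Lemma 1(a), so $k$ does not choose $i$ at time $t+1$. This completes the induction. Now (14) holds for all $t\ge t_2$, and $g/s\to1$. Hence $y(t)\to x$. ∎

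**Theorem 1.** *Consider any graph $G$, any Gaussian instance as in Section II, and $0<p<1$.*

*(i) For every stable cover $x$, the head-start rule has limiting allocation $x$ with probability tending to one, and $\rho\to|x|$, as $B\to\infty$.*

*(ii) If $p$ is nonresonant, then under every regular rule each $y_i(t)$ converges almost surely to a stable cover, possibly random. The limit in (1) exists and $\rho\ge\psi_p(G)$.*

*Consequently, for nonresonant $p$,*
$$
\inf_{\text{regular rules}}\ \lim_{T\to\infty}\frac{\mathbb ER(T)}{\log T}
=\psi_p(G)\,(\xi+1)\sum_{i\ne i^*}\frac{2\sigma_i^2}{\Delta_i}.
$$

*Proof.* Lemma 1 bounds all allocations by an integrable random variable, so Fatou's lemma applies in both directions. Part (i) follows from Lemma 5 and the bound $\limsup|y_i|\le|\theta|$, in which $\theta$ does not depend on $B$. Part (ii) follows from Lemmas 2 and 4, since there are finitely many equilibria and each is a cover. ∎

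We next compare with general policies. In the spirit of [4], call an agent's policy *individually consistent* if its own expected regret is $o(T^b)$ for every $b>0$, on every instance, whatever nonanticipating choices the other agents make. Regular rules have this property by Lemma 1. The following benchmark adapts the lower-bound argument of [2], [4] and the use of covering programs in [8].

**Proposition 1.** *For $\xi=0$, the least value of $\rho$ over groups of individually consistent agents is $\gamma_p(G)$.*

*Proof.* Fix $k$ and $i\ne i^*$, and form a second instance by raising $\mu_i$ to $\mu_{i^*}+\varepsilon$. In it, let the other agents draw their joint choices from the conditional law they have in the original system given $k$'s history. The two laws of $k$'s history have relative entropy $\mathbb EN_i^k(T)(\Delta_i+\varepsilon)^2/(2\sigma_i^2)$.

By consistency, the event $\{n_i^k(T)>T/2\}$ has probability $o(T^{b-1})$ in the first system and $1-o(T^{b-1})$ in the second. By data processing, the relative entropy is at least $(1-o(1))\log T$. Letting $\varepsilon\to0$ gives $\liminf\mathbb EN_i^k(T)/\log T\ge c_i$. Since $\mathbb EN_i^k=(M\,\mathbb En_i)_k$, we get $\rho\ge\gamma_p$.

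Conversely, take an optimal cover $x$ and use the index
$$
\widehat\mu_i^k+\sigma_i\sqrt{2s\max\{1/N_i^k,\ x_k/n_i^k\}} .
$$
The integrability argument of Lemma 1 still applies, with third event $n_i^k=O(\log t)$. So the rule is individually consistent and (2) holds. Comparing indices at choices of $i^*$ gives $N_i^k\to\infty$ and $n_i^k\ge x_ku-o(u)$.

A choice of $i$ requires either $n_i^k\le x_ku+o(u)$ or $N_i^k\le u+o(u)$. The second condition implies the first, by the lower bounds for the neighbors and $Mx\ge\mathbf1$. Hence $y_i\to x$ and $\rho=\gamma_p$. ∎

**Remark 1.** The last rule adjusts its bias using the agent's own sample counts. Thus, for nonresonant $p$, the ratio $\psi_p/\gamma_p$ is exactly what regular rules lose by fixing their biases in advance.

## V. Results on Multi-Star Networks

Take any graph $G_0$ on $m$ *centers*, and attach $d$ peripheral agents to each center, so that $K=m(d+1)$. The multi-star of [1] is the case where $G_0$ is complete. Let $\nu$ be the largest size of a stable set of centers.

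**Theorem 2.** *Suppose $pd\ge1$.*

*(a) The homogeneous rule has $\rho=K-m$.*

*(b) There is $\kappa>0$, depending only on $p$, $\xi$ and the instance, such that for large $d$ every choice of constant biases has $\rho\ge\kappa d$.*

*(c) $\gamma_p=m/p$ and $\psi_p=\nu/p+(m-\nu)d$.*

*In particular, on a multi-star the infimum of $\rho$ over regular rules is $m/p$, whether or not $p$ is resonant.*

*Proof.* (a) At an equilibrium with $\theta=\mathbf 1$, a center $k$ has $x_k\le1$, and each of its peripheral agents has weight $1-px_k$. If $x_k>0$, then
$$
1=(Mx)_k\ge x_k+pd(1-px_k)\ge1+(1-p)x_k,
$$
which is impossible. The equilibrium is therefore unique, with total $K-m$. Apply Lemmas 1 and 2.

(b) We choose $\kappa_1>0$ below. If some $\theta_k\ge\kappa_1d$, then (3) gives $\rho\ge\kappa_1d$. Otherwise fix a center. Call one of its peripheral agents *good* if:

- all its estimates always stay within $C_1$ of the true means; and
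- for every option and every $n$, at least $pn/2$ of the first $n$ audiences in its sequence contain the center.

The second condition has positive probability, since a random walk with positive drift can stay nonnegative forever. For large $C_1$, an agent is thus good with probability at least some $\pi>0$ that does not depend on $d$ or the biases. By Markov's inequality, at least $\pi d/2$ agents are good with probability at least $\pi/2$.

Suppose the center has chosen only $i^*$ from time $N+1$ through $t$. For a good agent, compare indices at its last choice of the option it has chosen most often. That option has been chosen at least $t/N$ times. Dividing the index inequality by $\sqrt{f_k}$ gives $N_i^k(t)^{-1/2}=O((\log t)^{-1/2})$ for every $i$, uniformly in the biases. For $i\ne i^*$ we also have $n_i^k\ge\max\{1,N_i^k-1\}$.

It follows that, for some $\kappa_2>0$ independent of $\kappa_1$, the center has at least $\kappa_2d\log t$ observations of each suboptimal option, and at least $\kappa_2d$ of $i^*$. With probability tending to one as $d\to\infty$, all its estimates based on that many observations are within $\min_{i\ne i^*}\Delta_i/4$ of the truth. Its bonus for $i\ne i^*$ is at most $\sigma_i\sqrt{2(\xi+1)\kappa_1/\kappa_2}$, which is below $\Delta_i/2$ for small $\kappa_1$. So it chooses $i^*$ again.

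By induction, for large $d$, with probability at least $\pi/4$ the center never explores after time $N$. On that event, (3) gives $\liminf y_k\ge1$ for each of its $d$ peripheral agents and each suboptimal option. Hence $\rho\ge\pi d/4$.

(c) In any cover, center $k$ and its peripheral agents have total weight at least $x_k+d[1-px_k]^+\ge1/p$. The total is at least $d$ if $x_k=0$. A stable cover has at most $\nu$ centers in its support, so both lower bounds follow.

Weight $1/p$ on every center attains the first bound. For the second, put weight $1/p$ on a largest stable set of centers, and weight $1$ on the peripheral agents of the other centers. Those peripheral agents are isolated in the support, so this cover is stable.

Finally, a clique has $M_S=(1-p)I+p\mathbf 1\mathbf 1^\top$, which is positive definite. Thus $\nu=m$ on a multi-star. Combine Theorem 1(i) with $\rho\ge\gamma_p$. ∎

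On a multi-star, the best gain from heterogeneity is therefore exactly the factor $pd=p(K-m)/m$, the quantity whose size determines the improvement condition in [1]. For $\xi=0$, Proposition 1 shows that no individually consistent policy does better. By part (b), the constant biases of [1] cannot approach this optimum when $d$ is large.

The table evaluates these formulas on the three-center network simulated in [1], which has $K=36$ and $d=11$. It also shows the effect of deleting one edge between centers, which leaves a path with least eigenvalue $-\sqrt2$. Both values of $p$ are nonresonant. The entries are exact asymptotic regret factors.

| Centers | $p$ | Homogeneous rule | Infimum over regular rules | $\gamma_p$ |
|---|---|---|---|---|
| triangle | 0.8 | 33 | 15/4 | 15/4 |
| path | 0.7 | 33 | 30/7 | 30/7 |
| path | 0.8 | 33 | 27/2 | 15/4 |

**Remark 2.** With three centers on a path and $d\ge2$, $\psi_p$ jumps from $3/p$ to $d+2/p$ as $p$ passes $1/\sqrt2$. More reliable communication can thus multiply regret by a factor of order $K$, even when the biases are retuned optimally for each $p$.

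**Remark 3.** For each fixed $p$, computing $\psi_p$ is NP-hard. For $d>1/p$, Theorem 2(c) recovers $\nu$ from $\psi_p$. Stability is inherited by induced subgraphs, holds for all edgeless graphs, and fails for all large stars. By [15], finding a largest induced subgraph is NP-hard for every hereditary property that holds for infinitely many graphs and fails for infinitely many.

## VI. Conclusions

We have determined which divisions of exploration can be sustained by regular exploration biases: for nonresonant $p$, they are exactly the stable covers. This gives the optimal leading term of group regret on every graph. On a multi-star, a head start for the centers removes the dependence on the number of peripheral agents. The same is possible for other graphs of centers only when they satisfy a spectral condition.

The results are asymptotic, and the head start of Definition 2 is not tuned for short horizons. The lower bound $\psi_p$ does not cover the finitely many resonant values of $p$, or biases that oscillate enough to violate regularity. The exact optimum in those cases remains open.
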